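# Inverting informative Poisson designs with high-dimensional weight models: Gaussian likelihoods and the critical dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when an informative Poisson sample of size $n$ can be transformed, by randomization, into data whose likelihood is known. Suppose that the design weight has bounded sample-level conditional moments of order $1+t>2$, and that its conditional mean follows a regression on $D$ features with bounded linear predictor. For $D\le n^{1-1/t-\kappa}$, with any $\kappa>0$, we construct a subsample that is asymptotically, in total variation, a Poisson sample with prescribed inclusion probabilities. Neither the study variable nor the shape of the weight distribution is modeled. Under the identity link the features need only have leverages of order $D/n$. Under other smooth links they are assumed sub-Gaussian.

Any probabilities bounded away from zero and a fixed fraction below the efficient factor $\bar\pi=1/E_p(W\mid x,y)$ are attainable. Given a known bound on the variance function, the attainable probabilities are determined, up to the boundary, by a matrix inequality, and the subsample can be much larger than Kish's effective size. Both this inequality and the exponent $1-1/t$ are sharp for rules that imitate an oracle's thinning of the sampled records.

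The main tool turns a single-index estimating equation into a Gaussian observation with nearly its sandwich covariance. For canonical generalized linear models with sub-Gaussian covariates, bounded linear predictor and bounded weights, it gives a Gaussian conditional likelihood in dimension up to $n^{1-\kappa}$, with no weight model.

## 1 Introduction

When a survey design is informative, the distribution of the sampled outcomes depends on a selection mechanism that the analyst does not know. The released weights permit unbiased estimating equations, but Bayesian inference asks for a likelihood.

Morikawa, Kim and Chang (2026) compare two responses to this difficulty, both in fixed dimension. The first obtains a likelihood from a fully parametric model for the weights. The second bootstraps an orthogonalized score, which stays unbiased under any working weight model but is not the score of a likelihood. At the efficient factor $\bar\pi$ of Morikawa, Terada and Kim (2025), the bread and meat of that score coincide. Their common value is the conditional Fisher information of a Poisson sample drawn with *known* inclusion probability $\bar\pi$. This suggests asking whether such a sample can be extracted from the one at hand, and how rich the models involved may be.

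Three lines of work bear on the question.

- Inverse sampling (Hinkins, Oh and Scheuren, 1997; Rao, Scott and Benhin, 2003) undoes a design by subsampling. When only the weights are known, the classical device is rejection sampling, whose yield is limited by the largest possible weight.
- Nachman and Thaler (2020) thin weighted Monte Carlo events at an estimated local version of the effective sampling fraction of Kish (1965). In our notation this fraction leads to $\bar\pi$. Their method is designed to preserve two moments, rather than the distribution.
- The theory of asymptotic equivalence does compare whole distributions (Nussbaum, 1996; Grama and Nussbaum, 1998; Carter, 2002). These constructions pool observations that share nearly the same parameter, and such observations need not exist in a regression with many features. Arguments based on a multivariate central limit theorem avoid pooling but typically need $D^2=o(n)$; see Portnoy (1988) and the discussion in Axelrod et al. (2022).

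We develop a construction that needs neither local pooling nor $D^2=o(n)$.

Theorem 1 converts independent single-index estimating functions of unknown distribution into a statistic that is Gaussian in total variation. It requires polynomially small leverages and a starting value, and loses arbitrarily little relative to the sandwich covariance. For canonical generalized linear models with sub-Gaussian covariates, it justifies a Gaussian likelihood of the kind proposed by Wang, Kim and Yang (2018) far beyond $D=\sqrt n$ (Corollary 1).

Theorem 2 uses this statistic to invert the design under a regression model for the mean weight. Theorem 3 shows that its information condition and its dimension exponent cannot be improved, for inversion as defined in Section 2. We know of no earlier result of this kind for general features in nearly linear dimension.

Several ingredients have precedents. Completing a random covariance with Gaussian noise resembles the martingale embeddings of Eldan, Mikulincer and Zhai (2020). Writing a binary likelihood as a mixture of Gaussian ones underlies the augmentation of Polson, Scott and Windle (2013). Lou, Bresler and Pananjady (2024) obtain reductions between models by approximating signed kernels. Higher-order bias correction reaches dimension $n^{1-\kappa}$ for scalar functionals in Koltchinskii and Zhilova (2021). Our second lower bound uses a correlation statistic like those of Dwork et al. (2015).

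Section 2 states the problem. Sections 3 and 4 give the two constructions, Section 5 gives the converses, and Section 6 discusses limitations. Proofs are in the appendices.

## 2 Basic Setup

Let $z_1,\dots,z_N$ be the population records, for example $z=(x,y)$. Given the records, the pairs $(W_i,I_i)$ of weights and sampling indicators are independent. The law of $W_i\ge1$ depends on $z_i$ in an unknown way, and $P(I_i=1\mid z_i,W_i)=1/W_i$. We observe $(z_i,W_i)$ when $I_i=1$.

Write $E_p$ and $E_s$ for population-level and sample-level expectations, and put
$$
\tilde\pi(z)=P(I=1\mid z),\qquad \bar\pi(z)=1/E_p(W\mid z)\le\tilde\pi(z).
$$
Bayes' rule gives (Sverchkov and Pfeffermann, 2004; Morikawa et al., 2025)
$$
E_s(W\mid z)=\frac1{\tilde\pi(z)},\qquad E_s(W^2\mid z)=\frac1{\tilde\pi(z)\bar\pi(z)}.\tag{2.1}
$$
Every law on $[1,\infty)$ with finite mean is the sample-level weight law of some design. We condition on the sample size $n$ and number the sampled units $1,\dots,n$. Given their records, the weights are independent with means $m_i=1/\tilde\pi(z_i)$.

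**Inversion.** Fix a known function $q\le\tilde\pi$ and write $q_i=q(z_i)$. An oracle who knew $\tilde\pi$ could retain the sampled units independently with probabilities
$$
\omega_i=q_im_i.
$$
The retained units would form a Poisson sample from the population with inclusion probability $q$.

A *rule* produces retention indicators $R\in\{0,1\}^n$ from the observed data and independent randomness. Its *error* is the total variation distance between the laws of $(z_i,R_i)_{i\le n}$ under the rule and under the oracle. The records may be treated as fixed or as random. Averaged over first-phase samples, the error bounds the distance between the final design and Poisson sampling with probability $q$.

Rejection sampling retains unit $i$ with probability $q_iW_i$. It has error zero but requires $q_iW_i\le1$. Plugging in an estimate of $\tilde\pi$ fails even when $\tilde\pi$ is constant, because estimation inflates the variance of $\sum R_i$ at first order.

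**Features.** Each unit has a known vector $b_i\in\mathbb R^D$ and an index $\eta_i=b_i^\top\beta$, with $\beta$ unknown. We assume that $G=\sum_i b_ib_i^\top$ is nonsingular and write
$$
h=\max_i b_i^\top G^{-1}b_i
$$
for the largest leverage. We call the features *sub-Gaussian* if the sampled units are i.i.d., $E_s(bb^\top)$ is nonsingular, and $E_s\exp\{(a^\top b)^2/K^2\}\le2$ whenever $E_s(a^\top b)^2=1$.

Throughout, $K,K_0,K_1,\dots$ and $\kappa,\varepsilon\in(0,1)$ are fixed known constants, as are moment orders. Links and exponential families are also fixed. The features, parameters, designs and $q$ may change with $n$. The letter $\xi$ denotes a standard Gaussian vector independent of everything else.

## 3 A Gaussian likelihood from an estimating equation

### 3.1 The general construction

Treat the features as fixed. Suppose that we observe independent random functions $\psi_1,\dots,\psi_n$ of a real variable, with $\psi_i(\eta_i)$ exactly or nearly centered. Define
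$$
A=-\sum_iE\psi_i'(\eta_i)\,b_ib_i^\top,\qquad
V=\sum_i\operatorname{Var}\{\psi_i(\eta_i)\}\,b_ib_i^\top,\qquad
\rho^2=\sum_i\{E\psi_i(\eta_i)\}^2.
$$
The root of $\sum b_i\psi_i(b_i^\top\beta)=0$ need not be close to Gaussian in total variation. For $D$ equally sized groups with exponential errors, each group mean is at squared Hellinger distance of order $D/n$ from its normal approximation. The joint approximation therefore fails when $D^2/n\to\infty$. Randomization removes this obstacle.

**Theorem 1 (Gaussianization at the sandwich covariance).** *Suppose that*

*(i) $|\psi_i^{(j)}(\eta)|\le K_jF_i$ for all $j\ge0$ and $|\eta-\eta_i|\le1$, where $1\le F_i\le L$ and $EF_i^2\le K$, and that $-E\psi_i'(\eta_i)\ge1/K$;*

*(ii) $hL^2\le n^{-\kappa}$;*

*(iii) a nonrandom starting value $\check\beta$ is given with $\max_i|b_i^\top(\check\beta-\beta)|\le n^{-\kappa}$.*

*Then there is a randomized statistic $(\beta^*,\hat\Sigma)$ whose law is within $C(\rho+n^{-1})$, in total variation, of the law of*
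$$
(\beta+\hat\Sigma^{1/2}\xi,\ \hat\Sigma).
$$
*Moreover, with probability at least $1-C(\rho+n^{-1})$,*
$$
0\prec\hat\Sigma\preceq A^{-1}VA^{-1}+\varepsilon G^{-1}.
$$
*The constant $C$ depends only on the fixed constants, and the statistic does not depend on the laws of the $\psi_i$.*

A starting value computed from held-out units can be used by conditioning on it.

The construction has three parts.

1. Each $\psi_i(\eta_i)$ is perturbed to a value $J$ and assigned a variance charge $U$, so that the conditional expectation of $\exp(sJ-s^2U/2)$ agrees to high order in $s$ with $1+s\psi_i(\eta_i)$. This expression has mean one for every centered law. Rare large perturbations achieve the agreement while keeping $EU$ close to $E\psi_i(\eta_i)^2$.
2. Gaussian noise with covariance $S-\sum U_ib_ib_i^\top$ is added, where $S$ is slightly larger than $V$. An individual charge may be large. Only the pooled matrix must stay positive, and small leverages ensure that it does.
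3. The perturbations depend on $\beta$, but an independent Gaussian observation of $\beta$ suffices to simulate them. We thus obtain an update that takes one Gaussian observation to another. The update is a contraction, so a bounded number of rounds removes the need for the first observation.

### 3.2 The orthogonalized score

Let the analytic model be $f(y\mid x;\theta)=\exp\{y\,x^\top\theta-c(x^\top\theta)\}$ with respect to a nondegenerate base measure, where $c$ is finite on $\mathbb R$. This includes logistic regression, Poisson regression, and normal regression with known variance.

For a known working factor $q(x,y)$, let $g_q(y\mid x;\theta)\propto q(x,y)f(y\mid x;\theta)$ be the tilted density, with mean $\bar y_q(x,x^\top\theta)$. The weighted orthogonalized score of Morikawa et al. (2026) is $x_i\psi_i(x_i^\top\theta)$, where
$$
\psi_i(\eta)=W_i\,q(x_i,y_i)\{y_i-\bar y_q(x_i,\eta)\}.\tag{3.1}
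$$
Its sandwich covariance is $\Sigma_q=A_q^{-1}V_qA_q^{-1}$, with
$$
A_q=-E_s\{\psi'(X^\top\theta)XX^\top\},\qquad V_q=E_s\{\psi(X^\top\theta)^2XX^\top\}.
$$

**Corollary 1 (A conditional likelihood without a weight model).** *Suppose that the analytic model holds, the covariates $x_i\in\mathbb R^D$ are sub-Gaussian, $|X^\top\theta|\le K$, and $1/K\le q\le K$. Suppose also that, for some $r>2$,*
$$
E_s[\{W(1+|Y|)\}^r\mid X]\le K,\qquad D\le n^{1-2/r-\kappa}.
$$
*Then there is a randomized statistic $(\theta^*,\hat\Sigma)$ whose law is within $o(1)$, in total variation, of that of $(\theta+\hat\Sigma^{1/2}\xi,\hat\Sigma)$. With probability tending to one, $\hat\Sigma\preceq(1+\varepsilon)\Sigma_q/n$.*

Thus $N(\theta,\hat\Sigma)$ is, up to vanishing error, the conditional law of the whole vector $\theta^*$ given $\hat\Sigma$. It can be combined with any prior as a conditional likelihood. If the working factor equals $\bar\pi$, then $\Sigma_q$ is the semiparametric bound of Morikawa et al. (2025). With bounded weights every $r$ is allowed, and hence every dimension exponent below one.

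## 4 Inverse sampling with a sample-level weight model

### 4.1 From a Gaussian vector to independent indicators

The construction can be run backward by Bayes' rule.

**Proposition 1 (Simulation of a binary regression).** *Let $h\le n^{-\kappa}$, and let a starting value satisfy condition (iii) of Theorem 1. Let $p_i$ be known functions with $1/K\le p_i\le1-1/K$ and $|p_i^{(j)}|\le K_j$ for all $j$ on $|\eta-\eta_i|\le1/K$. Suppose that a known positive definite $\Sigma$ satisfies*
$$
\Sigma^{-1}\succeq\sum_i\frac{p_i'(\eta_i)^2}{p_i(\eta_i)\{1-p_i(\eta_i)\}}\,b_ib_i^\top+\varepsilon G.
$$
*Then a Markov kernel not depending on $\beta$ takes $N(\beta,\Sigma)$ to within $O(n^{-1})$, in total variation, of $\bigotimes_i\operatorname{Bernoulli}\{p_i(\eta_i)\}$.*

### 4.2 Attainable inclusion probabilities

Let $b_i=b(z_i)$, and let $m$ be an infinitely differentiable function on $\mathbb R$ with $m'>0$. The weight model is
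$$
E_s(W\mid z_i)=m(b_i^\top\beta).\tag{4.1}
$$
The choices $m(\eta)=e^\eta$ and $m(\eta)=1+e^\eta$ give the mean structures of the Gamma and beta-prime models of Morikawa et al. (2026).

For a positive function $v$, write $v_i=v(z_i)$ and define
$$
\mathcal I_q=\sum_i\frac{q_i^2m'(\eta_i)^2}{\omega_i(1-\omega_i)}\,b_ib_i^\top,
\qquad
\mathcal I_v=\sum_i\frac{m'(\eta_i)^2}{v_i}\,b_ib_i^\top.
$$
The first matrix is the information about $\beta$ in the oracle's indicators. The second is the quasi-likelihood information in weights with variances $v_i$.

**Theorem 2 (Inversion of the design).** *Let $t>1$, and suppose that the following three conditions hold.*

*(i) Almost surely $E_s(W^{1+t}\mid z_i)\le K$, $|\eta_i|\le K$ and $1/K\le\omega_i\le1-1/K$. Model (4.1) holds approximately, in the sense that $\sum_i\{m_i-m(\eta_i)\}^2\to_p0$.*

*(ii) One of the following holds:*

- *(a) $m(\eta)=\eta$, the records are fixed, and $h\le n^{-1/t-\kappa}$;*
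- *(b) the features are sub-Gaussian and $D\le n^{1-1/t-\kappa}$.*

*(iii) One of the following holds:*

- *(a) $q_i\le(1-\varepsilon)\bar\pi(z_i)$ for all $i$;*
- *(b) a known function $v$ with values in $[1/K,K]$ satisfies $\operatorname{Var}_s(W\mid z)\le v(z)$, and with probability tending to one*
$$
\mathcal I_q\preceq(1-\varepsilon)\mathcal I_v.\tag{4.2}
$$

*Then there is a rule whose error tends to zero.*

In case (ii)(a) the records may lie in any space, and the features are restricted only through their leverages. When $h\le KD/n$, the admissible dimension exponent is again any number below $1-1/t$.

**Remark 1 (Bayesian analysis of the subsample).** Total variation cannot increase under further processing. A posterior computed from the retained records with likelihood $\prod g_q(y_i\mid x_i;\theta)$ therefore has asymptotically the same law as under the known design $q$. This holds simultaneously for every analytic model and every prior. For $q=(1-\varepsilon)\bar\pi$, the conditional Fisher information is $1-\varepsilon$ times the efficient information for an unrestricted design.

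**Remark 2 (Exceeding the effective sample size).** Suppose that the mean weight is constant and that every feature vector occurs twice, with known variances corresponding to squared coefficients of variation $1/9$ and $9$. Kish's effective size is then $0.18n$. The ratio $\bar\pi/\tilde\pi$ equals $0.9$ or $0.1$, so condition (iii)(a) retains at most half the sample on average.

For constant $q$, condition (4.2) holds with some $\varepsilon$ whenever $\omega/(1-\omega)<(9+1/9)/2$. An equal-probability subsample can therefore retain any fixed fraction below $0.82$.

## 5 The limits of inverse sampling

Both the information condition and the dimension condition are necessary, up to their boundaries.

**Theorem 3 (Converses).** *Let the records be fixed. Let $\beta$ satisfy $|\eta_i|\le K$, $m(\eta_i)\ge1+1/K$ and $1/K\le q_im(\eta_i)\le1-1/K$. Call a design nearby if it satisfies (4.1) exactly, with indices uniformly within $o(1)$ of the $\eta_i$.*

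*(a) Suppose that $h\to0$, $v_i\in[1/K,K]$ and, at $\beta$, $\mathcal I_q\not\preceq(1+\varepsilon)\mathcal I_v$. Then the worst-case error of every rule is bounded away from zero, over nearby designs with bounded weights and variances at most $v_i$.*

*(b) Suppose that $t>1$, $h\le KD/n$ and $D\ge n^{1-1/t+\kappa}$. Then the worst-case error of every rule tends to one, over nearby designs with*
$$
E_s(W^{1+t}\mid z_i)\le m(\eta_i)^{1+t}+o(1),\qquad \operatorname{Var}_s(W\mid z_i)=o(1).
$$

The designs in (b) have $\bar\pi/\tilde\pi\to1$. They satisfy conditions (i) and (iii)(a) of Theorem 2 with suitable constants. Hence, under the identity link, $n^{1-1/t}$ is the critical dimension for every system of features with leverages of order $D/n$.

## 6 Concluding remarks

Below the critical dimension, and under the conditions above, an informative design can be inverted essentially when the weights carry more information about the weight model than the desired retention indicators would. Given a correct model for the mean weight, the information identity at $\bar\pi$ is realized by an actual subsample, to within any fixed fraction. Without a weight model, the orthogonalized score still yields a Gaussian conditional likelihood.

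The results are asymptotic, their constants are large, and we report no numerical study. The statistic of Theorem 1 needs only a bounded number of rounds of matrix operations. Proposition 1 requires sampling from an explicit conditional distribution, for which we have no polynomial-time algorithm.

We assume Poisson sampling with true weights, and a factor $q$ chosen independently of the data to which the rule is applied. Theorem 3 concerns the error of Section 2, and does not address procedures that need only reproduce the marginal law of the retained records. Nonlinear links with arbitrary fixed features remain open, because we lack a starting value in that case.

# Appendices

## A Auxiliary results

The letters $C$ and $c$ denote positive constants, $n$ is taken large, and $\mathbf I$ is the identity matrix. A quantity is *negligible* if it is $O(n^{-a})$ for every $a$. An event is negligible if its probability is.

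### A.1 Standard facts

The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) applies to independent centered symmetric $D\times D$ matrices with $\|Q_i\|\le a$ and $\|\sum EQ_i^2\|\le v$. It gives
$$
P\Big(\Big\|\sum Q_i\Big\|\ge x\Big)\le2D\exp\{-x^2/(2v+2ax/3)\}.
$$
Suppose that $\sum b_ib_i^\top\preceq\mathbf I$, $|b_i|^2\le h$ and $D\le n$. Let $X_i$ be independent scalars with $|X_i|\le B$, $E|X_i|\le C$ and $Bh\le n^{-c}$. Taking $a=2Bh$ and $v=CBh$ shows that, outside a negligible event,
$$
\Big\|\sum_i(X_i-EX_i)b_ib_i^\top\Big\|\le\sqrt{Bh}\,\log n.\tag{A.1}
$$

For sub-Gaussian features with $E_s(bb^\top)=\mathbf I$ and $D\le n$,
$$
\|G/n-\mathbf I\|=O_p(\sqrt{D/n}),\qquad \max_i|b_i|^2=O_p(D+\log n).\tag{A.2}
$$
The first bound is Theorem 5.39 of Vershynin (2012). The second follows from a union bound over $i$ and a $1/2$-net of the sphere.

Finally, if $\Theta\sim N(\beta,\Sigma)$ and $Q^\top\Omega^{-1}Q\preceq\Sigma^{-1}$, then $Q\Sigma Q^\top\preceq\Omega$ and
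$$
Q\Theta+(\Omega-Q\Sigma Q^\top)^{1/2}\xi\sim N(Q\beta,\Omega).\tag{A.3}
$$
A Gaussian observation can thus be split into independent Gaussian observations of no greater total precision.

### A.2 Matching moments

For real $j$ and $u$, with $u$ of either sign, define Hermite polynomials by
$$
e^{sj-s^2u/2}=\sum_{r\ge0}H_r(j,u)\frac{s^r}{r!}.
$$
If $X\sim N(\eta,u)$, then $EH_r(X,u)=\eta^r$.

**Lemma A.1.** *For $k\ge2$ and $\delta>0$ there are random pairs $(J(\mu),U(\mu))$, indexed by $\mu\in[-1,1]^k$ and defined on one finite probability space, such that every realization is Lipschitz in $\mu$ and*
$$
EH_r\{J(\mu),U(\mu)\}=\mu_r\quad(1\le r\le k),\qquad \operatorname{Var}J(\mu)\le\delta.
$$

*Proof.* Put $u=\mu_1^2-\mu_2$. Define polynomials $\nu_r$ in $\mu$ by
$$
1+\sum_{r=1}^k\mu_r\frac{s^r}{r!}
=e^{s\mu_1-s^2u/2}\Big(1+\sum_{r=1}^k\nu_r\frac{s^r}{r!}\Big)\pmod{s^{k+1}}.
$$
The choice of $u$ gives $\nu_1=\nu_2=0$.

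Let $x_l$ and $w_l>0$ be the nodes and weights of the $k$-point Gauss–Hermite rule for $N(0,1)$. The map
$$
x\mapsto\Big\{\sum_lw_lH_r(x_l,1)\Big\}_{r=1}^k
$$
vanishes at these nodes. Its Jacobian has entries $w_l\,rH_{r-1}(x_l,1)$ and is nonsingular, since the nodes are distinct. It therefore has a smooth inverse $x(a)$ near $a=0$.

For large $\lambda$, put $a_r=\lambda^{5/2-r}\nu_r$, so that $|a|\le C\lambda^{-1/2}$. With probability $\lambda^{-5/2}w_l$ set
$$
(J,U)=(\mu_1+\lambda x_l(a),\ u+\lambda^2),
$$
and with the remaining probability set $(J,U)=(\mu_1,u)$. Modulo $s^{k+1}$,
$$
Ee^{sJ-s^2U/2}=e^{s\mu_1-s^2u/2}\Big(1+\lambda^{-5/2}\sum_{r=1}^k\lambda^ra_r\frac{s^r}{r!}\Big),
$$
which gives the required moments. Since $a_1=a_2=0$, we have $\operatorname{Var}J=\lambda^{-1/2}$. Take $\lambda\ge\delta^{-2}$. ∎

If $|\mu_r|\le\alpha^r$ for $r\le k$, put $\mu_r'=\mu_r/\alpha^r$. We call $(J,U)=(\alpha J(\mu'),\alpha^2U(\mu'))$ the *pair with moments $\mu$, scale $\alpha$ and tolerance $\delta$*. Because $H_2(j,u)=j^2-u$, it satisfies
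$$
|J|\le C\alpha,\qquad |U|\le C\alpha^2,\qquad EU\le\mu_1^2-\mu_2+\delta\alpha^2.\tag{A.4}
$$

### A.3 Pooling the variance charges

**Lemma A.2.** *Let $\sum b_ib_i^\top\preceq\mathbf I$, $|b_i|^2\le h$ and $D\le n$. Let $(J_i,U_i)$ be at most $n$ independent pairs with*
$$
|J_i|\le B,\quad |U_i|\le B^2,\quad E|U_i|\le C,\quad
|EH_r(J_i,U_i)|\le n^{-3}B^r\quad(1\le r\le k),
$$
*where $B^2h\le n^{-c}$ and $kc\ge6$. Suppose that $S\succeq\sum(EU_i)_+b_ib_i^\top+\delta\mathbf I$ for a fixed $\delta>0$.*

*Then $S_U=S-\sum U_ib_ib_i^\top\succeq\delta\mathbf I/2$ outside a negligible event. The vector $\sum b_iJ_i+S_U^{1/2}\xi$, defined arbitrarily when $S_U\not\succeq0$, is within $O(n^{-2})$ of $N(0,S)$ in total variation.*

*Proof.* Put
$$
S_l=S-\sum_{i\le l}U_ib_ib_i^\top,\qquad T_l=\sum_{i\le l}b_iJ_i+S_l^{1/2}\xi.
$$
By (A.1) and a union bound, all $S_l\succeq\delta\mathbf I/2$ outside a negligible event.

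Condition on the first $l-1$ pairs, with $S_{l-1}\succeq\delta\mathbf I/2$. Put $\varsigma^2=\delta/(2h)$, so that $S_{l-1}\succeq\varsigma^2b_lb_l^\top$. In law, $T_{l-1}$ and $T_l$ are a common random vector plus $b_l$ times an independent scalar. The scalar has law $N(0,\varsigma^2)$ for $T_{l-1}$, and is a mixture of the laws $N(J_l,\varsigma^2-U_l)$ for $T_l$.

For $|u|<\varsigma^2$, the density of $N(j,\varsigma^2-u)$ relative to $N(0,\varsigma^2)$ is square integrable. By the generating function, its coefficient on the orthonormal polynomial $H_r(\cdot,\varsigma^2)/(\varsigma^r\sqrt{r!})$ is $H_r(j,u)/(\varsigma^r\sqrt{r!})$. The chi-squared divergence between the two scalar laws is therefore
$$
\sum_{r\ge1}\frac{\{EH_r(J_l,U_l)\}^2}{r!\,\varsigma^{2r}}.
$$
The formula $H_r(j,u)=E(j+\sqrt{-u}\,\xi_1)^r$ gives $|H_r(J_l,U_l)|\le(CB)^r\sqrt{r!}$. Since $B^2/\varsigma^2=O(n^{-c})$, the terms with $r\le k$ and those with $r>k$ each sum to $O(n^{-6})$. Hence $T_{l-1}$ and $T_l$ are within $O(n^{-3})$ in total variation. Sum over $l$. ∎

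### A.4 Starting values

**Lemma A.3.** *Hold out each unit independently with a fixed probability $\gamma\in(0,1)$. Given the features, let the $\psi_i$ be independent, with $E\psi_i(\eta_i)^2\le C$ and $\rho=O_p(1)$. In each of the following cases there is an estimator $\check\beta$ based on the held-out units with the stated accuracy.*

*(a) If $\psi_i(\eta)=\psi_i(0)-\eta$, $|\psi_i(\eta_i)|\le CL$, $L\ge1$ and $hL^2\le n^{-c}$, then $\max_i|b_i^\top(\check\beta-\beta)|=O_p(\sqrt h\log n)$.*

*(b) If the features are sub-Gaussian, $D=o(n)$, $|\eta_i|\le K$ and $\psi_i'\le-c$ on $[-K,K]$, then the same maximum over the units not held out is $O_p(\sqrt{D\log n/n})$.*

*Proof.* Let $G_0$ be the Gram matrix of the held-out units. Sums over $l$ run over these units.

(a) By (A.1), $G_0\succeq\gamma G/2$ outside a negligible event. Least squares gives
$$
b_i^\top(\check\beta-\beta)=\sum_lc_{il}\psi_l(\eta_l),\qquad c_{il}=b_i^\top G_0^{-1}b_l.
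$$
Here $|c_{il}|\le Ch$ and $\sum_lc_{il}^2\le Ch$. The mean is at most $C\sqrt h\,\rho$ in absolute value. Bernstein's inequality and a union bound control the centered part.

(b) Maximize $\sum_l\int_0^{b_l^\top\beta'}\psi_l$ subject to $\max_l|b_l^\top\beta'|\le K$, and put $\Delta=\check\beta-\beta$. Comparison with the feasible point $\beta$ gives
$$
\tfrac c2\,\Delta^\top G_0\Delta\le\Delta^\top\sum_lb_l\psi_l(\eta_l).
$$
Consequently
$$
\Delta^\top G_0\Delta\le C\Big|G_0^{-1/2}\sum_lb_l\psi_l(\eta_l)\Big|^2=O_p(D).
$$
By (A.2), $\Delta^\top E_s(bb^\top)\Delta=O_p(D/n)$. The other features are sub-Gaussian and independent of $\Delta$, so a union bound completes the proof. ∎

## B Proofs

### B.1 Proof of Theorem 1

*Step 1: reductions.* Change coordinates so that $G=\mathbf I$ and $\check\beta=0$. Then $|\eta_i|\le n^{-\kappa}$ and $|\beta|\le\sqrt n$. Fix a small $\delta\in(0,1/2)$. We may assume that $\rho$ is small, since otherwise the claims are trivial.

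Replace $\psi_i$ by its Taylor polynomial of degree $\lceil2/\kappa\rceil$ at zero. This changes its value and derivative at $\eta_i$ by $O(F_in^{-2})$.

Next add $\sqrt\delta\,\zeta_i$ to $\psi_i$, where the $\zeta_i$ are independent uniform signs. For the analysis, give $\zeta_i$ the mean $-E\psi_i(\eta_i)/\sqrt\delta$ instead. Squared Hellinger distance is subadditive over independent coordinates, so this changes every law by at most $C(\rho+n^{-1})$.

We may thus assume that the $\psi_i$ are polynomials of fixed degree with $E\psi_i(\eta_i)=0$. These changes increase $V$ by at most $2\delta\mathbf I$ and alter $A$ by $o(1)$. Redefine $F_i$ as one plus the largest absolute coefficient of $\psi_i$. It is now observable, with $F_i\le CL$ and $EF_i^2\le C$.

Put
$$
\tau=n^{-\kappa/8},\qquad k=\lceil12/\kappa\rceil,\qquad p=\lceil26/\kappa\rceil.
$$
Assign the units independently to batches $\mathcal B_0,\dots,\mathcal B_p$, with probabilities $\gamma_0=\dots=\gamma_{p-1}=\delta/p$ and $\gamma_p=1-\delta$. Set
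$$
\hat A=-\gamma_0^{-1}\sum_{\mathcal B_0}\psi_i'(0)b_ib_i^\top,\qquad
\hat V=\gamma_0^{-1}\sum_{\mathcal B_0}\psi_i(0)^2b_ib_i^\top.
$$
By (A.1), the following hold in operator norm outside a negligible event:

- $\hat A$ and each $-\gamma_j^{-1}\sum_{\mathcal B_j}E\psi_i'(0)\,b_ib_i^\top$ are within $n^{-\kappa/3}$ of $A$;
- $\hat V$ and each $\gamma_j^{-1}\sum_{\mathcal B_j}E\psi_i(0)^2\,b_ib_i^\top$ are within $n^{-\kappa/3}$ of $V$.

Condition on an assignment and on data in $\mathcal B_0$ with these properties. Define $\Sigma_0=\mathbf I$ and, for $j\ge1$,
$$
A_j=\gamma_j\hat A,\qquad S_j=\gamma_j\hat V+3\delta\mathbf I,\qquad \Sigma_j=A_j^{-1}S_jA_j^{-1}.
$$
Choose a constant $\sigma$ with $\Sigma_j\preceq\sigma^2\mathbf I/3$ for all $j$.

*Step 2: one round.* Round $j\ge1$ takes an input $\Theta$ that is independent of the data in $\mathcal B_j$. In Steps 2–4, sums run over $\mathcal B_j$.

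Draw independent marks $e_i\sim\operatorname{Bernoulli}(\tau^2)$. By (A.1), $\tau^{-2}\sum e_ib_ib_i^\top\preceq2\mathbf I$ outside a negligible event. Apply (A.3) with $\Sigma=\Sigma_{j-1}$ to produce $\tilde\beta$ and, for marked units, $\tilde\eta_i$. If $\Theta\sim N(\beta,\Sigma_{j-1})$, these are independent, with
$$
\tilde\beta\sim N(\beta,\sigma^2\mathbf I),\qquad \tilde\eta_i\sim N(\eta_i,\sigma^2\tau^2).
$$
For any input, they equal $\Theta$ and $b_i^\top\Theta$ plus noise that does not depend on $\Theta$. Clip $\tilde\eta_i$ to $[-\tau\log n,\tau\log n]$.

Define polynomials $\mu_{ir}$ by
$$
e^{-s\{\psi_i(0)+\psi_i'(0)\eta\}}\{1+s\psi_i(\eta)\}
=\sum_{r\ge0}\mu_{ir}(\eta)\frac{s^r}{r!}.\tag{B.1}
$$
For $r\le k$ their coefficients are $O(F_i^r)$. The polynomial $\mu_{i1}$ has no constant or linear term, and $\mu_{ir}(0)=(1-r)\{-\psi_i(0)\}^r$.

Obtain $\hat\mu_{ir}$ from $\mu_{ir}$ by replacing each monomial $\eta^l$, $l\ge1$, with
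$$
e_i\tau^{-2}H_l(\tilde\eta_i,\sigma^2\tau^2).
$$
Put $\alpha_i=2F_i$ for unmarked units and $\alpha_i=F_i\tau^{-2/3}$ for marked units.

On the clipping interval, $H_l(\cdot,\sigma^2\tau^2)$ is bounded by $C(\tau\log n)^l$ and has Lipschitz constant $C(\tau\log n)^{l-1}$. For a marked unit it follows that
$$
|\hat\mu_{i1}|\le CF_i\log^2n,\qquad |\hat\mu_{ir}|\le CF_i^r\tau^{-1}\log n\quad(r\ge2).
$$
The respective Lipschitz constants in $\tilde\eta_i$ are $CF_i\tau^{-1}\log n$ and $CF_i^r\tau^{-2}$. Hence, for every unit and every input,
$$
|\hat\mu_{ir}|\le\alpha_i^r,\qquad
\operatorname{Lip}(\hat\mu_{ir}/\alpha_i^r)\le Ce_i\tau^{-2/3}.\tag{B.2}
$$

Independently for each unit, draw the pair $(J_i,U_i)$ with moments $\hat\mu_i$ and scale $\alpha_i$. Use a fixed tolerance $\delta'$ for which $4\delta'EF_i^2\le\delta$. Put $M=A_j+\sum\psi_i'(0)b_ib_i^\top$. The output of the round is
$$
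\Theta'=A_j^{-1}\Big[\sum b_i\{\psi_i(0)+J_i\}+M\tilde\beta
+\phi\Big(S_j-\sum U_ib_ib_i^\top-\sigma^2M^2\Big)\xi\Big],\tag{B.3}
$$
where $\phi(x)=\max(x,\delta/4)^{1/2}$ is applied to the eigenvalues. By Step 1 and (A.1), $\|M\|\le3n^{-\kappa/3}$ outside a negligible event.

*Step 3: a Gaussian input gives a Gaussian output.* Let $\Theta\sim N(\beta,\Sigma_{j-1})$. At negligible cost we may suppose that $\tilde\beta$ and the $\tilde\eta_i$ have the stated laws for every configuration of marks. The units are then independent of each other and of $\tilde\beta$.

Put $\tilde J_i=J_i+\psi_i(0)+\psi_i'(0)\eta_i$. Without clipping, $E(\hat\mu_{ir}\mid\psi_i)=\mu_{ir}(\eta_i)$. Since $|\eta_i|\le\tau$, clipping changes this expectation by a negligible multiple of $F_i^r$.

By (B.1), the coefficients of $E\exp(s\tilde J_i-s^2U_i/2)$ through order $k$ therefore agree, up to negligible terms, with those of
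$$
1+sE\psi_i(\eta_i)=1.
$$
Take $B=CL\tau^{-2/3}$. Then $|\tilde J_i|\le B$, $|U_i|\le B^2$ and $B^2h\le n^{-\kappa/2}$. Since $E(e_i\alpha_i^2)\le C\tau^{2/3}$, (A.4) gives
$$
E|U_i|\le C,\qquad EU_i\le E\psi_i(0)^2+\delta+C\tau^{2/3}.
$$
Lemma A.2 thus applies to $(\tilde J_i,U_i)$ and $S_j$.

In particular, outside a negligible event, $\phi$ acts in (B.3) as the square root. Condition on everything except $\tilde\beta$ and $\xi$. The bracket in (B.3) is then Gaussian, with mean $A_j\beta+\sum b_i\tilde J_i$ and covariance $S_j-\sum U_ib_ib_i^\top$. By Lemma A.2, $\Theta'$ is within $O(n^{-2})$ of $N(\beta,\Sigma_j)$.

*Step 4: contraction.* Run the round on two inputs that differ by $\Delta$, using the same data and the same auxiliary randomness. By (B.2) and Lemma A.1, the resulting differences satisfy
$$
|dJ_i|\le\ell_i|b_i^\top\Delta|,\qquad
|dU_i|\le CF_i^2\tau^{-2}|b_i^\top\Delta|,\qquad
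\text{where }\ell_i=Ce_iF_i\tau^{-4/3}.
$$
By (A.1), outside a negligible event, $\|\sum\ell_ib_ib_i^\top\|\le C\tau^{2/3}$ and $\|\sum F_i^2b_ib_i^\top\|\le C$. The Cauchy–Schwarz inequality then gives
$$
\Big|\sum b_i\,dJ_i\Big|\le C\tau^{2/3}|\Delta|=Cn^{-\kappa/12}|\Delta|.
$$
Since $\sum_l(b_i^\top b_l)^2\le h$, the Frobenius norm satisfies
$$
\Big\|\sum dU_i\,b_ib_i^\top\Big\|_F^2
\le h\sum(dU_i)^2\le ChL^2\tau^{-4}|\Delta|^2\le Cn^{-\kappa/2}|\Delta|^2.
$$

For symmetric matrices $P,Q$ with eigenpairs $(\lambda_a,u_a)$ and $(\nu_b,w_b)$,
$$
\|\phi(P)-\phi(Q)\|_F^2=\sum_{a,b}\{\phi(\lambda_a)-\phi(\nu_b)\}^2(u_a^\top w_b)^2\le C\|P-Q\|_F^2.
$$
Also, for any matrix $Q$ independent of $\xi$, we have $|Q\xi|\le\|Q\|_F\log n$ outside a negligible event. Combining these bounds with the bound on $\|M\|$, the two outputs differ by at most $n^{-\kappa/13}|\Delta|$ outside a negligible event.

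*Step 5: conclusion.* Run rounds $1,\dots,p$ starting from $\xi$. Couple this run with an ideal run starting from $\beta+\xi$.

By Step 3, the ideal output is within $O(n^{-2})$ of $N(\beta,\Sigma_p)$. By Step 4, the two outputs differ by at most $n^{-2}|\beta|\le n^{-3/2}$ outside a negligible event. Add independent $N(0,\delta\mathbf I)$ noise to both. Their laws are then within $O(n^{-3/2})$ in total variation.

Let $\beta^*$ be the actual output after this addition, and put $\hat\Sigma=\Sigma_p+\delta\mathbf I$. This matrix is a function of the variables conditioned on in Step 1, which proves the first claim.

Finally, $\|A^{-1}\|$ and $\|V\|$ are bounded independently of $\delta$. In terms of the original $A$ and $V$, we therefore have $\hat\Sigma\preceq A^{-1}VA^{-1}+C'\delta\mathbf I$, with $C'$ independent of $\delta$. Choose $\delta\le\varepsilon/C'$. ∎

### B.2 Proof of Corollary 1

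Take $b_i=x_i$ and use (3.1). For any integrable $g$,
$$
E_s\{Wg(X,Y)\mid X\}=E_s(W\mid X)\,E_p\{g(X,Y)\mid X\}.
$$
Hence $\psi_i(\eta_i)$ is centered given $x_i$.

The derivatives of $\bar y_q$ in $\eta$ are cumulants of the tilted law. Since $1/K\le q\le K$, they are uniformly bounded on $|\eta|\le K+1$, and the first derivative is bounded below there. Thus $\psi_i'\le-c$, and the derivative bounds of Theorem 1 hold with $F_i=W_i(1+|y_i|)$. The displayed identity and $W\ge1$ also give $E_s\{\psi_i(\eta_i)^2\mid x_i\}\ge c$.

Hold out a fraction $\gamma$ and obtain a starting value from Lemma A.3(b). Condition on these units and on all covariates. Put $L=n^{1/r+\kappa/4}$, and for the analysis condition each remaining unit on $F_i\le L$. This has three effects:

- the law of the data changes by $O(nL^{-r})=o(1)$;
- the bias becomes $\rho=O(\sqrt nL^{1-r})=o(1)$;
- the conditional slopes and variances change by $o(1)$, uniformly in $i$.

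By (A.2), with probability tending to one, Theorem 1 applies with $\kappa/3$ in place of $\kappa$.

The conditional slopes and variances are bounded above and below. Applying (A.2) to the correspondingly rescaled covariates shows that $A$ and $V$ equal $(1-\gamma)nA_q$ and $(1-\gamma)nV_q$, up to relative error $o_p(1)$ in operator norm. Also $G^{-1}\preceq C\Sigma_q/n$ with probability tending to one. Taking $\gamma$ and the tolerance in Theorem 1 small gives the covariance bound. ∎

### B.3 Proof of Proposition 1

*Step 1: a reference law.* Take $G=\mathbf I$ and $\check\beta=0$. Put $S=\Sigma^{-1}$ and $k=\lceil12/\kappa\rceil$. Let $\Lambda_i(R_i,\eta)$ be the likelihood ratio of $\operatorname{Bernoulli}\{p_i(\eta)\}$ to $\operatorname{Bernoulli}\{p_i(0)\}$.

Under the reference law $Q_0$, draw independent $R_i\sim\operatorname{Bernoulli}\{p_i(0)\}$. Given $R_i$, draw the pair $(J_i,U_i)$ with moments
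$$
\mu_r=\partial_\eta^r\Lambda_i(R_i,0),\qquad 1\le r\le2k.
$$
Use a constant scale $\alpha$ and tolerance $\varepsilon/(4\alpha^2)$. The pairs are bounded, so Taylor's theorem gives
$$
E_0(e^{\eta J_i-\eta^2U_i/2}\mid R_i)=\Lambda_i(R_i,\eta)+O(|\eta|^{2k+1}).\tag{B.4}
$$
The entire functions $c_i(s)=E_0e^{sJ_i-s^2U_i/2}$ are uniformly bounded on the unit disc, and equal $1$ modulo $s^{2k+1}$. Since $E_0\mu_2=0$, (A.4) bounds $E_0U_i$ by the Fisher information of unit $i$ at zero plus $\varepsilon/4$.

*Step 2: sufficiency.* Under $Q_\beta$, let the triples $(R_i,J_i,U_i)$ be independent, with densities
$$
e^{\eta_iJ_i-\eta_i^2U_i/2}/c_i(\eta_i)
$$
relative to $Q_0$. Given the triples, if $S_U=S-\sum U_ib_ib_i^\top\succ0$, draw
$$
T\sim N\Big(\sum b_iJ_i+S_U\beta,\ S_U\Big).
$$
Otherwise set $T$ equal to a failure symbol. Off the failure event, multiplying the densities gives
$$
\frac{dQ_\beta}{dQ_0}=\frac{\exp(\beta^\top T-\beta^\top S\beta/2)}{\prod_ic_i(\eta_i)}.
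$$
This is a function of $T$ alone. The conditional law of $R$ given $T\in\mathbb R^D$ therefore does not depend on $\beta$. Given $\Theta\sim N(\beta,\Sigma)$, our kernel samples from this conditional law at $T=S\Theta$.

*Step 3: the marginals.* By (B.4), the law of $R$ under $Q_\beta$ is within $O(n^{-2})$ of the target. It remains to show that $T$ is close to $N(S\beta,S)$, which is the law of $S\Theta$.

Under $Q_\beta$ we can write
$$
T-S\beta=\sum b_i(J_i-\eta_iU_i)+S_U^{1/2}\xi,
$$
and
$$
E_\beta e^{s(J_i-\eta_iU_i)-s^2U_i/2}=\frac{c_i(s+\eta_i)}{c_i(\eta_i)}.
$$
For $1\le r\le k$, the $r$th derivative of this ratio at zero is $O(|\eta_i|^{k+1})=O(n^{-12})$. Also, $E_\beta U_i$ is at most the Fisher information of unit $i$ at $\eta_i$ plus $\varepsilon/2$.

Lemma A.2 now applies with constant $B$ and $\delta=\varepsilon/2$. The failure event is negligible, and $T$ is within $O(n^{-2})$ of $N(S\beta,S)$. ∎

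### B.4 Proof of Theorem 2

We condition on the records and work on events whose probability tends to one.

*Step 1: the variance bound.* Under (iii)(a), equation (2.1) gives
$$
q_i^2\operatorname{Var}_s(W\mid z_i)=\omega_i\{q_i/\bar\pi(z_i)-\omega_i\}\le(1-\varepsilon)\omega_i(1-\omega_i).
$$
Thus $v_i=(1-\varepsilon)\omega_i(1-\omega_i)/q_i^2$ bounds the variance and satisfies (4.2), although it is unknown. In both cases of (iii), the numbers $q_i$, $v_i$ and $m'(\eta_i)$ lie in $[c,C]$. Hence $cG\preceq\mathcal I_v\preceq CG$.

*Step 2: truncation and starting value.* Put $L=n^{1/(2t)+\kappa/4}$ and $W_i^L=\min(W_i,L)$. Truncation does not increase the variance, and it changes the mean by at most $KL^{-t}$. Therefore
$$
\sum_i\{EW_i^L-m(\eta_i)\}^2\to_p0.
$$
By (ii) and (A.2), $hL^2=O_p(n^{-\kappa/2}\log n)$.

Hold out a small fixed fraction $\gamma$, and apply Lemma A.3 to the functions $W_i^L-m(\eta)$. On the remaining units this gives indices $\check\eta_i$ within $n^{-\kappa/3}$ of $\eta_i$. It also gives observable values $\check v_i=v_i\{1+o(1)\}$, uniformly on those units. Under (iii)(b) take $\check v_i=v_i$. Under (iii)(a) substitute $q_im(\check\eta_i)$ for $\omega_i$.

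*Step 3: Gaussianization.* Condition on the held-out data. Apply Theorem 1 to the remaining units, with $\kappa/3$ in place of $\kappa$ and
$$
\psi_i(\eta)=\frac{m'(\check\eta_i)}{\check v_i}\{W_i^L-m(\eta)\},\qquad F_i=W_i^L.
$$
By (A.1) applied to the holdout indicators, $A$ lies between $\{1-\gamma\pm o(1)\}\mathcal I_v$, and $V\preceq\{1+o(1)\}A$. If $\gamma$ and the tolerance of Theorem 1 are small enough, we obtain, up to total variation $o(1)$, a conditionally Gaussian observation of $\beta$ with known precision
$$
\hat\Sigma^{-1}\succeq(1-\varepsilon/4)\mathcal I_v.
$$

*Step 4: retention.* Use (A.3) to split this observation into independent parts carrying fractions $\varepsilon/4$ and $1-\varepsilon/4$ of its precision.

The first part has covariance at most $CG^{-1}$. It therefore supplies a starting value accurate to $\sqrt h\log n$ at all $n$ units, including those held out. The second part has precision at least
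$$
(1-\varepsilon/2)\mathcal I_v\succeq\mathcal I_q+\tfrac\varepsilon2\mathcal I_v\succeq\mathcal I_q+cG.
$$
Apply Proposition 1 to the second part, with $p_i(\eta)=q_im(\eta)$. The Fisher information appearing there is $\mathcal I_q$ up to relative error $o(1)$, so the hypotheses hold with adjusted constants.

The output is within $o(1)$ of independent indicators with probabilities $q_im(\eta_i)$. The squared Hellinger distance between these and the oracle's indicators is at most $C\sum_i\{m_i-m(\eta_i)\}^2\to_p0$. The conditional error is bounded by one, so its expectation also tends to zero. ∎

### B.5 Proof of Theorem 3

Write $m_i^0=m(\eta_i)$ and $\omega_i^0=q_im_i^0$.

**Part (a).** Put $u_i=v_i/(1+\varepsilon/2)$. Give $W_i$ the two-point law with lower point $1$, mean $m_i^0$ and variance $u_i$. These weights are uniformly bounded.

By hypothesis there is a vector $a$ with
$$
(1+\varepsilon/2)\,a^\top\mathcal I_va=1,\qquad
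a^\top\mathcal I_qa\ge\frac{1+\varepsilon}{1+\varepsilon/2}=:\lambda>1.
$$
Since $h\to0$, we have $\max_i|b_i^\top a|\to0$. Put $d_i=m(\eta_i+b_i^\top a)-m_i^0$.

Define a second design by multiplying the law of $W_i$ by $1+d_i(w-m_i^0)/u_i$. It satisfies (4.1) at $\beta+a$. Its variances are $u_i+o(1)\le v_i$.

Expanding the square roots shows that the Hellinger affinity between the two laws of the weights tends to $e^{-1/8}$. The affinity between the two oracle laws is at most $e^{-\lambda/8}+o(1)$. A rule cannot increase Hellinger distance. By the triangle inequality, its output at one of the two designs stays a positive Hellinger distance from the oracle's. The same then holds in total variation.

**Part (b).** We construct a prior on designs, and an event that the oracle satisfies but no rule does.

*Step 1: the prior.* Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto $\{(b_i^\top a)_i:a\in\mathbb R^D\}$. It has rank $D$ and diagonal entries at most $h$. Put
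$$
\sigma^2=\frac{\log n}D,\qquad \delta=\frac{\log^2n}{\sqrt n},\qquad L=\frac{\delta^{-1/t}}{\log n}.
$$
Draw $g=\sigma\Pi\xi$. Let $d_i$ be $m(\eta_i+g_i)-m_i^0$ clipped to $[-\delta/2,\delta/2]$, which is a $C$-Lipschitz function of $g_i$. Given $g$, let the weights be independent, with
$$
W_i=\begin{cases}L&\text{with probability }(\delta+d_i)/(L-m_i^0+\delta),\\ m_i^0-\delta&\text{otherwise.}\end{cases}
$$
The mean of $W_i$ is $m_i^0+d_i$. The required moment and variance bounds follow from $\delta L^t\to0$.

Also $|g|^2/\log n\to_p1$ and $\|g\|_\infty=O_p(\log n/\sqrt n)$. With probability tending to one there is no clipping, and the design is nearby. It therefore suffices to show that the prior average of the error tends to one.

*Step 2: the oracle.* For an output $R$, put $\Phi=\Pi(R-\omega^0)$. For a small constant $c_0$, consider the event
$$
\mathcal E=\big\{\|\Phi\|_\infty\le\sqrt h\log n,\quad |\Phi|^2\le D\sqrt{\log n},\quad g^\top\Phi\ge c_0\log n\big\}.
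$$
Under the oracle and without clipping, $E(R_i\mid g)-\omega_i^0$ lies between $cg_i$ and $Cg_i$. Given $g$, we have the following.

- Each $\Phi_i$ has mean at most $C\sqrt h\,|g|$ in absolute value. By Hoeffding's inequality, the largest deviation from the mean is $O_p(\sqrt{h\log n})$.
- $E|\Phi|^2\le D+C|g|^2$.
- $g^\top\Phi=g^\top(R-\omega^0)$ has mean at least $c|g|^2$ and variance at most $|g|^2$.

Hence $P(\mathcal E)\to1$ under the oracle.

*Step 3: any rule.* The log-likelihood of $W_i$ is Lipschitz in $g_i$, with constant $C/\delta$ when $W_i=L$ and $C/L$ otherwise. Let $\Lambda(W)$ be the sum of these constants. Since $P(W_i=L\mid g)\le C\delta/L$, we have $E\Lambda\le Cn/L$.

The posterior of $g$ given $(W,R)$ equals its posterior given $W$. Condition on $(W,R)$, with $\Phi\ne0$, and on the component of $g$ orthogonal to $\Phi$.

Because $\Phi$ lies in the range of $\Pi$, the density of $g^\top\Phi$ is proportional to the $N(0,\sigma^2|\Phi|^2)$ density times a likelihood factor. The logarithm of that factor has Lipschitz constant $\Lambda\|\Phi\|_\infty/|\Phi|^2$. The ratio of this density to that of
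$$
N\big(\sigma^2\Lambda\|\Phi\|_\infty,\ \sigma^2|\Phi|^2\big)
$$
is therefore nonincreasing, so $g^\top\Phi$ is stochastically smaller than this normal law.

When the first two conditions in $\mathcal E$ hold, the normal law has standard deviation at most $(\log n)^{3/4}$. Its mean is
$$
O_p\Big(\frac{\log^2n}{L}\sqrt{\frac nD}\Big)=o_p(1),
$$
because $D\ge n^{1-1/t+\kappa}$. Hence $P(\mathcal E)\to0$, uniformly over rules. Together with Step 2, this shows that the average error tends to one. ∎
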